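# Optimal Acceleration in Composite Multiobjective Optimization with Individual Proximal Mappings of Low-Dimensional Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated multiobjective proximal gradient methods converge at the rate $\mathcal O(1/k^2)$ when a minimax subproblem is solved at every iteration. Often, however, only the proximal mappings of the individual regularizers are available. We determine, up to logarithmic factors, what these mappings can achieve for convex problems on a known bounded domain whose regularizers are built from Lipschitz functions of $d$ linear forms each. Only oracle calls are counted. For fixed $d\ge2$, after $k$ gradient evaluations and $k$ parallel rounds of individual proximal evaluations, the best accuracy that can be guaranteed uniformly in the numbers of objectives and variables has order
$$k^{-2}+k^{-(d+1)/(d-1)} .$$
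Thus the accelerated rate survives, up to logarithms, exactly when $d\le3$. For $d=1$, polylogarithmically many proximal rounds suffice for the entire run. The lower bound on the rounds uses polynomially many objectives and does not depend on the oracle. It holds for every randomized protocol in which the owner of each regularizer broadcasts $Q$ arbitrary bits per round. The second term then becomes $k^{-1}(kQ)^{-2/(d-1)}$, which is again attained up to logarithms.

## 1. Introduction

We study the composite multiobjective problem
$$\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i+h. \tag{MOP}$$
The functions $f_i$ are convex and $L$-smooth, and $h$ is proper, closed and convex. The regularizers have the form
$$g_i(x)=\sum_{j=1}^N r_{ij}\,\psi_j(A_jx),\qquad r_{ij}\ge0,\quad A_j\in\mathbb R^{d\times n}, \tag{1}$$
where the *atoms* $\psi_j:\mathbb R^d\to\mathbb R$ are convex and Lipschitz continuous. Weighted $\ell_1$ norms, one-dimensional total variation and penalties $r_i^\top|Ax|$ have $d=1$. Isotropic total variation of an image has $d=2$, and for group penalties $d$ is the group size.

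Descent methods for several objectives were developed by Fliege and Svaiter (2000) and extended to composite problems by Tanabe et al. (2019). Their proximal gradient step at $x$ solves
$$\min_u\ \max_{i}\bigl\{\langle\nabla f_i(x),u-x\rangle+g_i(u)-g_i(x)\bigr\}+h(u)-h(x)+\frac1{2\beta}\|u-x\|^2. \tag{P}$$
Accelerated versions reach the rate $\mathcal O(1/k^2)$ by solving a similar subproblem exactly (Tanabe et al., 2023; Huang, 2026).

Fan, Tang and Yang (2026) point out that (P) needs an inner method even if each individual proximal mapping is explicit. They solve it by a dual projected gradient method combined with ADMM. Under summability and uniformity conditions, they obtain an $\mathcal O(1/k)$ outer rate, with $\mathcal O(\eta^{-3})$ evaluations of each proximal mapping for one subproblem with tolerance $\eta$. They leave open how to obtain Nesterov acceleration while controlling the cost of the inner computations. We answer this question for regularizers of the form (1), with cost measured in oracle calls.

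As in ADMM, one *round* evaluates the proximal mappings of all atoms in parallel. Several bounds follow from known methods.

- Smoothing and primal–dual splitting need order $1/\epsilon$ rounds for accuracy $\epsilon$ (Nesterov, 2005; Chambolle and Pock, 2011).
- Approximating every atom uniformly needs order $\epsilon^{-d/2}$ rounds (Dudley, 1974).
- For sums of low-dimensional functions, Dong et al. (2022) need only $\widetilde{\mathcal O}(Nd)$ subgradients in total. Their queries are sequential, so the bound on the rounds grows with $N$.

Classical lower bounds for parallel convex optimization hide directions in a function of many variables (Nemirovski, 1994; Balkanski and Singer, 2018), so they do not apply to atoms of fixed dimension. The multi-round lower bounds of Arjevani and Shamir (2015) for distributed optimization restrict the computations that a method may perform.

Our contributions are the following. They assume that $h$, the weights $r_{ij}$ and the matrices $A_j$ are known, and that $\operatorname{dom}h$ is bounded. The parameters $R$ and $V$, defined in Sect. 2, bound the radius of the domain and the variation of the regularizers.

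(1) We give a deterministic method that finds an $\epsilon$-approximate weak Pareto point that is no worse than the initial point in any objective. It uses $\mathcal O(1+\sqrt{LR^2/\epsilon})$ gradient evaluations. For fixed $d$, the whole run uses $1+(V/\epsilon)^{(d-1)/(d+1)}$ rounds up to logarithmic factors. Neither bound depends on $m$, $n$ or $N$.

(2) We prove that the exponent is optimal for every $d\ge2$ when the number of objectives may grow polynomially. The lower bound holds for arbitrary randomized broadcast protocols, in which each player knows its atom completely and may compute anything. It matches the upper bound, up to logarithms, for every message length.

(3) We obtain a threshold for acceleration with one gradient evaluation and one round per iteration. A rate $\mathcal O(1/k^2)$ that is uniform in the problem size is attainable for $d\le2$, attainable up to logarithms for $d=3$, and impossible for $d\ge4$.

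Between oracle calls the method solves explicit convex programs, and we do not bound the cost of doing so.

Sect. 2 describes the model. Sect. 3 proves two lemmas on inexact models of a convex set. The method is stated in Sect. 4 and analyzed in Sect. 5. Sect. 6 contains the lower bound, and Sect. 7 concludes.

## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $\mathbb B$ be the closed Euclidean unit ball. The letter $C$ denotes constants that depend only on $d$, or on the dimension $D$ in statements about $\mathbb R^D$.

**Assumption 1.** A point $x^0\in\operatorname{dom}h$ and numbers $L,R,V$ are given. Every $\psi_j$ is 1-Lipschitz, and $\sum_jr_{ij}\le V$ for every $i$. For all $x\in\operatorname{dom}h$ and all $j$,
$$\|x-x^0\|\le R,\qquad \|A_j(x-x^0)\|\le1 .$$

The unit constants are a normalization. If $\psi_j$ is $M_j$-Lipschitz and $\|A_j(x-x^0)\|\le\varrho_j$ on the domain, rescaling gives $V=\max_i\sum_jr_{ij}M_j\varrho_j$.

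**Definition 1 ($\epsilon$-solution).** A point $x$ is an $\epsilon$-solution of (MOP) if
$$F(x)\le F(x^0)\qquad\text{and}\qquad \sup_{z\in\operatorname{dom}h}\ \min_{i\in[m]}\{F_i(x)-F_i(z)\}\le\epsilon .$$

The supremum is the usual merit function, which vanishes exactly at the weak Pareto points. Define
$$\Phi(u)=\max_{i\in[m]}\{F_i(u)-F_i(x^0)\},\qquad \Phi^*=\min_u\Phi(u).$$
Call $(u,\underline\Phi,\overline\Phi)$ a *bracket* if $\underline\Phi\le\Phi^*\le\Phi(u)\le\overline\Phi$. Its *width* is $\overline\Phi-\underline\Phi$.

A bracket of width at most $\epsilon$ yields an $\epsilon$-solution. If $\overline\Phi\le0$, take $u$: it satisfies $F(u)\le F(x^0)$, and its merit is at most $\Phi(u)-\Phi^*$. Otherwise take $x^0$, whose merit is $-\Phi^*\le\epsilon$.

**Definition 2 (Oracles and protocols).** A *gradient evaluation* at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. A *proximal query* $(y,\gamma)$ to atom $j$ returns $p=\operatorname{prox}_{\gamma\psi_j}(y)$, $\psi_j(p)$ and $\psi_j(y)$. In a *$Q$-query round*, a method sends at most $Q$ queries to every atom simultaneously.

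In a *$Q$-bit protocol*, all data other than the atoms are public, and player $j$ knows $\psi_j$. In each round all players simultaneously broadcast $Q$ bits each. A message is any function of the player's atom, the earlier rounds and shared randomness. The output is a function of the messages and the randomness.

Let $0<\zeta\le1/2$. A compact convex set is *$\zeta$-regular* if it lies in $\zeta^{-1}\mathbb B$ and contains a ball of radius $\zeta$. We use two standard properties of the ellipsoid method in exact arithmetic (Nemirovski and Yudin, 1983; Grötschel et al., 1988, Chapter 3 and Section 4.6).

**Proposition 1.** *Let $Y\subset\mathbb R^D$ be $\zeta$-regular and given by a separation oracle. Each of the following tasks takes at most $C\log(1/\zeta)$ oracle calls.*

*(i) Given an explicit convex function whose oscillation on $Y$ is at most $1/\zeta$, find a point of $Y$ that minimizes it over $Y$ within $\zeta$.*

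*(ii) Find a point $c$ and a centered ellipsoid $\mathcal E$ with $c+\mathcal E\subset Y\subset c+C\mathcal E$.*

We also use a consequence of Prékopa's theorem (Prékopa, 1973). If $X$ is a linear function of a random vector with a log-concave density, then $t\mapsto\Pr(X>t)$ is log-concave.

## 3. Inexactness analysis

The method never learns an atom to accuracy $\epsilon$. It builds a coarse outer model of the epigraph and then removes the error by averaging. This section treats the two steps.

Approximating a convex body in $\mathbb R^D$ within distance $\delta$ takes order $\delta^{-(D-1)/2}$ points. The first lemma saves one dimension by allowing a dilation. It applies the construction of Dudley (1974) and Bronshteyn and Ivanov (1975) to logarithmically many sections.

**Lemma 1.** *Let $D\ge2$, and let $Y\subset\mathbb R^D$ be $\zeta$-regular and given by a separation oracle. Suppose that $0\in Y$, $-Y\subset\Gamma Y$ and $1\le\theta\le\Gamma$. One can compute a compact convex set $P$ with*
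$$P\subset Y\subset C\theta P .$$
*The computation uses $C\log(1/\zeta)$ calls, followed by at most $C(\Gamma/\theta)^{(D-2)/2}\log(2\Gamma)$ mutually independent runs of $C\log(2\Gamma)$ calls each.*

*Proof.* By Proposition 1(ii) and a linear change of variables, we may assume that $Y$ contains a unit ball and lies in $\rho\mathbb B$, where $1\le\rho\le C$. Then $2\mathbb B\subset Y-Y\subset2\Gamma Y$, so $\Gamma^{-1}\mathbb B\subset Y$.

Put $\delta=\theta/\Gamma$. Consider the hyperplanes $\Pi=\{y:y_i=\pm r\}$ with $i\in[D]$ and $r\in\{\delta,2\delta,4\delta,\dots\}$, $r\le\rho$. In each of them take the sphere of radius $2\rho$ centered at the point nearest to the origin. Choose a $\sqrt\delta$-net of this sphere with at most $C\delta^{-(D-2)/2}$ points.

For each net point $v$, run the method of Proposition 1(i) in $\Pi$ for $C\log(2\Gamma)$ steps, minimizing $\|\cdot-v\|^2$ over $Y\cap\Pi$. Keep the best feasible point, if one is found. Let $P$ be the convex hull of these points and $\Gamma^{-1}\mathbb B$. Then $P\subset Y$.

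Suppose that $Y\cap\Pi$ contains a ball of $\Pi$ of radius $1/(2\Gamma)$. Then each run in $\Pi$ finds the projection of its net point within distance $\delta$. We claim that
$$Y\cap\Pi\subset P+2\delta\mathbb B. \tag{2}$$
Let $e$ be a unit vector parallel to $\Pi$, and let $x$ maximize $\langle e,\cdot\rangle$ over $Y\cap\Pi$. The sphere contains a point $v=x+te$ with $t\ge1$. Let $v'$ be a net point within $\sqrt\delta$ of $v$, and let $x'$ be its projection onto $Y\cap\Pi$. Since $\langle v'-x',x-x'\rangle\le0$,
$$t\langle e,x-x'\rangle\le\langle v-v',x-x'\rangle-\|x-x'\|^2\le\delta/4 .$$
Comparing support functions within $\Pi$ proves (2).

Now let $y\in Y$. If $\|y\|_\infty\le2\delta$, then $y\in2\sqrt D\,\theta P$. Otherwise choose a listed $r$ with $2r<\|y\|_\infty\le4r$, and set $y'=ry/\|y\|_\infty$. This point lies on one of the hyperplanes. It also lies in $Y/2$, so $y'+(2\Gamma)^{-1}\mathbb B\subset Y$. By (2), $y'\in(1+2\theta)P$, and hence $y\in12\theta P$. ∎

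The second lemma selects a few inequalities from a convex family at each step. If each new point satisfies the selected inequalities, the cumulative violation of every inequality in the family is only logarithmic. The goal is a form of approachability (Blackwell, 1956), and the proof uses continuous exponential weights. The observation that a few probes per step can remove the square-root term from a regret bound is due to Bhaskara et al. (2023).

**Lemma 2.** *Let $\Lambda\subset\mathbb R^D$ be $\zeta$-regular and given by a separation oracle. Let $b$ be a known affine function with $\zeta\le b\le1/\zeta$ on $\Lambda$, and let $K\le1/\zeta$. There is a deterministic procedure which, at each step $k=1,\dots,K$, makes $C\log(1/\zeta)$ calls, outputs a finite list of points of $\Lambda$, and then receives an affine function $G_k$.*

*If $-1/\zeta\le G_k\le b$ on $\Lambda$ and $G_k\le0$ on the $k$-th list for every $k$, then*
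$$\sum_{k=1}^KG_k(\ell)\le C\log(1/\zeta)\,b(\ell)\qquad\text{for all }\ell\in\Lambda .$$

*Proof.* Consider the truncated cone
$$\Omega=\{s(1,\ell):\ \ell\in\Lambda,\ 0\le s\,b(\ell)\le1\}\subset\mathbb R^{D+1}.$$
It is $\zeta^C$-regular, and one call to the oracle of $\Lambda$ gives a separation oracle for it. Extend $G_k$ linearly by $G_k(s,s\ell)=sG_k(\ell)$. Then $-\zeta^{-2}\le G_k\le1$ on $\Omega$.

Put $W_k=\sum_{i\le k}G_i$ and $Z_k=\int_\Omega e^{W_k}$. The oscillation of $W_k$ is at most $2\zeta^{-3}$. Shrinking $\Omega$ by the factor $\zeta^3/2$ toward a maximizer therefore gives a set on which $W_k\ge\max W_k-1$. In particular,
$$Z_K\ge(\zeta^3/2)^{D+1}e^{\max W_K-1}Z_0 . \tag{3}$$
It suffices to choose the lists so that $Z_k\le Z_{k-1}$. Then (3) gives $\max W_K\le C\log(1/\zeta)$, and evaluation at $(1,\ell)/b(\ell)$ finishes the proof.

*Choice of the list.* Write $W=W_{k-1}$ and $W^*=\max_\Omega W$. Let $\pi$ be the probability measure on $\Omega$ with density proportional to $e^W$. We find a finite subset of $\Omega$ whose convex hull has $\pi$-measure at least $9/10$. Its nonzero points, rescaled to have first coordinate one, give the list.

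Shrinking by $1/2$ toward a maximizer shows that $\int_\Omega e^{(W-W^*)/2}\le2^{D+1}\int_\Omega e^{W-W^*}$. Hence
$$\pi(W<W^*-w)\le2^{D+1}e^{-w/2}\le1/20$$
for a constant $w\ge1$ depending only on $D$. By Proposition 1(i), find $\xi\in\Omega$ with $W(\xi)\ge W^*-1$. The cap $\Omega'=\Omega\cap\{W\ge W(\xi)-w\}$ has measure at least $19/20$. It contains the shrunken copy of $\Omega$ described above, so it is $\zeta^C$-regular.

By Proposition 1(ii), choose affine coordinates in which $\mathbb B\subset\Omega'\subset C\mathbb B$. Take a cubic grid whose cells have diameter $\chi$, and test its points in $C\mathbb B$ for membership in $\Omega'$. The convex hull of the accepted points contains $(1-\chi)\Omega'$. The density varies by a factor of at most $e^{w+1}$ on $\Omega'$, so the rest of the cap has measure at most $e^{w+1}(D+1)\chi$. A constant $\chi$ makes this at most $1/20$.

*Decrease of the potential.* Let $X$ be the value of $G_k$ at a random point with law $\pi$. Then $X\le1$, $p:=\Pr(X>0)\le1/10$, and $Z_k/Z_{k-1}=\mathbb Ee^X$. If $p=0$, we are done.

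Otherwise $X$ has a density and a median $-a<0$. Log-concavity of the tail gives $\Pr(X>t)\le p(2p)^{t/a}\le pe^{-t/a}$ for $t\ge0$. Therefore
$$\mathbb E(e^X-1)_+=\int_0^1e^t\Pr(X>t)\,dt\le\frac e{10}\min\{1,a\},$$
whereas
$$\mathbb E(1-e^X)_+\ge\frac{1-e^{-a}}2\ge\frac{1-e^{-1}}2\min\{1,a\}.$$
Since $e/10<(1-e^{-1})/2$, we obtain $\mathbb Ee^X\le1$. ∎

## 4. The accelerated level method

### 4.1. Separation oracles from proximal queries

Increase $V$ to $\epsilon$ if necessary, and divide the objectives by $V$. After translations and one round of queries, we may assume that
$$V=1,\qquad \epsilon\le1,\qquad x^0=0,\qquad \psi_j(0)=0,\qquad F(0)=0 .$$
Put $\gamma=\epsilon/16$, and let $\psi^\gamma(y)=\min_p\{\psi(p)+\|p-y\|^2/(2\gamma)\}$ be the Moreau envelope. Define
$$\hat\psi_j=\psi_j^\gamma+\frac\gamma2\|\cdot\|^2,\qquad\text{so that}\qquad \hat\psi_j^*(s)=\frac{\|s\|^2}{2\gamma}-\psi_j^{\gamma+1/\gamma}(s/\gamma).$$
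One proximal query gives the value and gradient of $\hat\psi_j$, or of its conjugate $\hat\psi_j^*$, at any point. On $\mathbb B$ we have $|\hat\psi_j-\psi_j|\le\gamma$. On $2\mathbb B$ we have $|\hat\psi_j|\le3$ and $\|\nabla\hat\psi_j\|\le2$.

Identify $(s,c)\in\mathbb R^{d+1}$ with the affine function $\ell(y)=\langle s,y\rangle+c$, and set
$$E_j=\{(y,t):\|y\|\le2,\ \hat\psi_j(y)\le t\le4\},\qquad \Lambda_j=\{(s,c):\|s\|\le2,\ -7\le c\le-\hat\psi_j^*(s)\}.$$
Both sets have separation oracles that cost one proximal query.

Every $\ell\in\Lambda_j$ is a minorant of $\hat\psi_j$, and $\Lambda_j$ contains the tangents at all points of $2\mathbb B$. Since $\hat\psi_j$ is $\gamma$-strongly convex, $\Lambda_j$ contains the ball of radius $\gamma$ centered at $(\nabla\hat\psi_j(0),-2)$.

The method works with the function
$$\hat\Phi(u)=\max_i\Bigl\{f_i(u)+h(u)+\sum_jr_{ij}\hat\psi_j(A_ju)\Bigr\},$$
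which differs from $\Phi$ by at most $\gamma$ on $\operatorname{dom}h$.

### 4.2. One phase of the method

Given $\hat u\in\operatorname{dom}h$, define
$$z_j=(\hat y_j,\hat t_j)=\bigl(A_j\hat u,\ \hat\psi_j(A_j\hat u)+\gamma\bigr),\qquad b_j(\ell)=\hat t_j-\ell(\hat y_j).$$
Then $\gamma\le b_j\le C$ on $\Lambda_j$, and $(\gamma/3)\mathbb B\subset E_j-z_j\subset8\mathbb B$. Apply Lemma 1 to $E_j-z_j$ with
$$D=d+1,\qquad \Gamma=24/\gamma,\qquad \theta=\max\bigl\{1,(\Gamma^{d-1}/Q^2)^{1/(d+1)}\bigr\}. \tag{4}$$
Let $P_j$ be its output and $\Theta=C\theta\ge1$ its dilation factor. The explicit set $O_j=z_j+\Theta P_j$ satisfies
$$E_j\subset O_j\subset z_j+\Theta(E_j-z_j). \tag{5}$$

Take $\zeta=\epsilon^2/C$ with $C$ large. Let $K=\lceil C'\Theta\log(1/\zeta)\rceil$, where $C'$ is the constant in the conclusion of Lemma 2. Then $K\le1/\zeta$.

A phase constructs a piecewise constant path on $[0,1]$. Gradients and atoms are queried on two different grids. The level and projection steps follow the accelerated level method of Lan (2015). The aim of keeping the two oracle counts separate comes from gradient sliding (Lan, 2016).

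**Algorithm 1 (One phase).**

*Input:* a bracket $(\hat u,\underline\Phi,\overline\Phi)$ for $\hat\Phi$ of width $\Delta>\epsilon/2$.

1. Set $\tau=\overline\Phi-\Delta/2$, $S=\max\{1,\lceil4\sqrt{LR^2/\Delta}\,\rceil\}$, $a_l=(l/S)^2$ and $u(0)=0$.

2. For all $j$ in parallel, compute $O_j$ and start the procedure of Lemma 2 for $(\Lambda_j,b_j)$. Initialize
$$X=\{(u,t)\in\operatorname{dom}h\times\mathbb R^N:\ (A_ju,t_j)\in O_j\text{ for all }j\}.$$

3. Merge the grids $\{k/K\}_{k=0}^K$ and $\{a_l\}_{l=0}^S$. For consecutive grid points $s<s'$, in increasing order, do the following.

   (a) If $s=(k-1)/K$, compute the $k$-th list of every atom. For each $\ell$ in the list of atom $j$, add the constraint $\ell(A_ju)\le t_j$ to $X$.

   (b) If $s=a_{l-1}$, set $v^l=a_l^{-1}\bigl(\int_0^su+(a_l-s)u(s)\bigr)$. Add to $X$ the constraints
   $$f_i(v^l)+\langle\nabla f_i(v^l),u-v^l\rangle+h(u)+\sum_jr_{ij}t_j\le\tau,\qquad i\in[m]. \tag{6}$$

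   (c) If $X=\emptyset$, return $(\hat u,\tau,\overline\Phi)$. Otherwise let $(u(\cdot),t(\cdot))$ equal, on $(s,s']$, a minimizer of $\|u\|$ over $X$.

   (d) If $s'=k/K$, pass to the procedure of atom $j$ the function
   $$G_{j,k}(\ell)=\frac K\Theta\int_{(k-1)/K}^{k/K}\bigl(\ell(A_ju(r))-t_j(r)\bigr)\,dr .$$

4. Set $(\bar u,\bar t)=\int_0^1(u,t)$. Return $\bigl((\hat u+\bar u)/2,\ \underline\Phi,\ \overline\Phi-\Delta/8\bigr)$.

Constraints (6) are present from $s=0$ on. Since $h$ is closed, the set $X$ in step 3(c) is compact and convex.

## 5. Convergence analysis

We first estimate the smooth terms and the atoms at the averaged point.

**Lemma 3.** *If Algorithm 1 reaches step 4, then for every $i$,*
$$f_i(\bar u)+h(\bar u)+\sum_jr_{ij}\bar t_j\le\tau+\Delta/8 .$$

*Proof.* Put $\alpha_l=a_l-a_{l-1}$, $u^l=u(a_l)$ and $x^l=a_l^{-1}\int_0^{a_l}u$. Let $\bar u^l$ be the average of $u(\cdot)$ over $(a_{l-1},a_l]$.

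The points $u(s)$ are the projections of the origin onto decreasing convex sets. Hence, for $s\in(a_{l-1},a_l]$,
$$\|u(s)-u^{l-1}\|^2\le\|u(s)\|^2-\|u^{l-1}\|^2\le\|u^l\|^2-\|u^{l-1}\|^2 .$$
Averaging over $s$ and summing over $l$ gives $\sum_l\|\bar u^l-u^{l-1}\|^2\le R^2$.

Let $f_i^l$ be the linearization of $f_i$ at $v^l$. We have $x^l-v^l=(\alpha_l/a_l)(\bar u^l-u^{l-1})$. Smoothness and convexity give
$$a_lf_i(x^l)\le a_{l-1}f_i(x^{l-1})+\alpha_lf_i^l(\bar u^l)+\frac{L\alpha_l^2}{2a_l}\|\bar u^l-u^{l-1}\|^2 .$$
Since $\alpha_l^2/a_l\le4/S^2$ and $x^S=\bar u$, summation yields
$$f_i(\bar u)\le\sum_l\alpha_lf_i^l(\bar u^l)+2LR^2/S^2 .$$
The last term is at most $\Delta/8$. Integrating (6) along the path and using the convexity of $h$ proves the claim. ∎

**Lemma 4.** *If Algorithm 1 reaches step 4, then for every $j$,*
$$\hat\psi_j\Bigl(A_j\frac{\hat u+\bar u}2\Bigr)\le\frac{\hat t_j+\bar t_j}2 .$$

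*Proof.* By (5), each $(y,t)\in O_j$ equals $\Theta(y',t')-(\Theta-1)z_j$ for some $(y',t')\in E_j$. For $\ell\in\Lambda_j$,
$$\ell(y)-t=\Theta\bigl(\ell(y')-t'\bigr)+(\Theta-1)b_j(\ell).$$
Here $-C\le\ell(y')-t'\le0$. Thus $-C\le G_{j,k}\le b_j$ on $\Lambda_j$. Step 3(a) ensures that $G_{j,k}\le0$ on the $k$-th list.

Lemma 2 and the choice of $K$ now give
$$\ell(A_j\bar u)-\bar t_j\le b_j(\ell)=\hat t_j-\ell(A_j\hat u)\qquad\text{for all }\ell\in\Lambda_j .$$
Take for $\ell$ the tangent of $\hat\psi_j$ at $A_j(\hat u+\bar u)/2$. ∎

Combining the two estimates gives the complexity of the method.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $d,Q\ge1$ and $\epsilon>0$, and put $\mathcal L=\log\bigl(2+(V+LR^2)/\epsilon\bigr)$. A deterministic method computes a bracket for $\Phi$ of width at most $\epsilon$, and hence an $\epsilon$-solution of (MOP), with*
$$\mathcal O\bigl(1+\sqrt{LR^2/\epsilon}\bigr)$$
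*gradient evaluations and at most*
$$C\Bigl(1+Q^{-\frac2{d+1}}(V/\epsilon)^{\frac{d-1}{d+1}}\Bigr)\mathcal L^3 \tag{7}$$
*$Q$-query rounds. The constant in the first bound is absolute, and $C$ depends only on $d$.*

*Proof.* Use the normalization of Sect. 4.1. Let $\hat u$ minimize $\max_i\{f_i(0)+\langle\nabla f_i(0),u\rangle+h(u)\}$, and let $v$ be the minimum. Since $|\hat\psi_j|\le2$ on $\mathbb B$, the triple $(\hat u,\,v-2,\,v+2+LR^2/2)$ is a bracket for $\hat\Phi$. Repeat Algorithm 1 until the width is at most $\epsilon/2$.

We check that each phase returns a bracket. If some $u$ has $\hat\Phi(u)\le\tau$, then by (5) the point $\bigl(u,(\hat\psi_j(A_ju))_j\bigr)$ satisfies every constraint of $X$. So an empty $X$ proves that $\tau$ is a lower bound. If step 4 is reached, Lemmas 3 and 4 and the inequality $\gamma\le\Delta/8$ give
$$\hat\Phi\Bigl(\frac{\hat u+\bar u}2\Bigr)\le\frac12(\overline\Phi+\gamma)+\frac12\Bigl(\tau+\frac\Delta8\Bigr)\le\overline\Phi-\frac\Delta8 .$$
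In both cases the new width is at most $7\Delta/8$. There are therefore $\mathcal O(\mathcal L)$ phases. Widening the last bracket by $\gamma$ on each side gives a bracket for $\Phi$ of width at most $\epsilon$.

Since $v^1=0$, a phase needs only $S-1\le4\sqrt{LR^2/\Delta}$ new gradient evaluations. The widths decrease geometrically and exceed $\epsilon/2$, so the total is $\mathcal O(1+\sqrt{LR^2/\epsilon})$.

By (4), $(\Gamma/\theta)^{(d-1)/2}\le Q\theta$. Executing the independent runs of Lemma 1 in groups of $Q$ therefore takes at most $C\theta\mathcal L^2$ rounds. The $K$ lists take $C\mathcal L$ rounds each, which is again at most $C\theta\mathcal L^2$ in total. Summing over the phases proves (7). ∎

**Remark 1.** For $d=1$, bound (7) is $\mathcal O(\mathcal L^3)$. The theorem also applies to the subproblem (P) on a bounded domain, with $x^0=x$ and $L=0$, because the quadratic term can be included in $h$.

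The method can be run with short messages.

**Corollary 1.** *Under Assumption 1, a deterministic $Q$-bit protocol computes an $\epsilon$-solution in at most $C\mathcal L$ times the number of rounds in (7).*

*Proof.* Normalize as before, and let $\eta=\epsilon/C$ with $C$ large. Player $j$ considers the affine functions that lie below $\psi_j$ on $\mathbb B$ and have coefficients in $\eta\mathbb Z$, slope in $\mathbb B$ and intercept at least $-3$. Let $\psi_j'$ be their maximum. It is 1-Lipschitz, and rounding the tangents of $\psi_j$ shows that $|\psi_j'-\psi_j|\le\epsilon/8$ on $\mathbb B$.

Run the method of Theorem 1 for these atoms with accuracy $\epsilon/2$. Widening its bracket by $\epsilon/4$ on each side gives a bracket for $\Phi$.

Every query is determined by the earlier messages. By Carathéodory's theorem, its proximal point and the value there are determined by $d+1$ active affine pieces. One more piece gives the value at the query point. Each answer therefore takes at most $C\mathcal L$ bits. ∎

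## 6. Lower bounds

We now show that no other use of the regularizers does better. All constants in this section are absolute.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all integers $d\ge2$ and $k,Q\ge1$. Put*
$$\epsilon=c\,k^{-1}(kQ)^{-2/(d-1)} .$$
*There is a finite family of instances of (MOP) that satisfy Assumption 1 with $V=1$ and differ only in their atoms, with these properties.*

*(i) Each $f_i$ is linear, $h$ is the indicator of a polytope, and each $g_i$ is a single atom acting on its own $d$ coordinates. Moreover, $m=N=\mathcal O\bigl(k\epsilon^{-2}\log(Q/\epsilon)\bigr)$ and $n=(d+1)m+1$.*

*(ii) For every randomized $Q$-bit protocol with $k$ rounds, there is an instance on which it returns an $\epsilon$-solution with probability at most $1/3$.*

*(iii) The same holds for every randomized method with $k$ $Q$-query rounds and any number of gradient evaluations.*

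The instances encode a pointer-chasing problem (see Nisan and Wigderson, 1993). The obstacle is that a convex combination of wrong paths might be a common descent point. To exclude this, we spread each pointer over many atoms, using sets with small pairwise intersections as in Nisan and Wigderson (1994).

The pointer is then hidden by secret sharing with a linear code (Massey, 1993). We analyze arbitrary messages by a Fourier argument of the kind used by Benhamouda et al. (2018) for local leakage. Lower bounds on broadcast rounds for discrete allocation problems were proved by Dobzinski et al. (2014).

### 6.1. The instances

Let $H=2k+1$ and $\kappa=1/1600$. Let $T$ be the least power of two with $T\ge2^{10}kQ$, and put $\delta=T^{-2/(d-1)}/9$. Let $q$ be the least power of two with $q\ge16H/(\kappa\delta)$. Finally, set
$$J=C_0\,q\log_2(Tq),\qquad r=J/32,\qquad \nu=\frac{\kappa\delta}{8H},$$
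where $C_0$ is a sufficiently large multiple of 32. We choose $c$ so small that $\epsilon\le\nu/8$.

*Nodes and blocks.* There are $H$ layers. A *node* is a pair $v=(a,e)\in[T]\times\mathbb Z_q$, and $a=a(v)$ is its *address*. We also identify nodes with bit strings of length $\log_2(Tq)$. A *block* is a triple in $[H]\times[J]\times\mathbb Z_q$. In layer $l$, node $(a,e)$ uses the $J$ blocks
$$\bigl(l,\ \alpha,\ \varphi_\alpha(a)+e\bigr),\qquad \alpha\in[J].$$
Thus each pair of a block and an address belongs to exactly one node.

We choose the maps $\varphi_\alpha:[T]\to\mathbb Z_q$ so that
$$\text{two distinct nodes share at most }2J/q\text{ blocks of a layer.} \tag{8}$$
For independent random maps, Chernoff's bound shows that (8) fails with probability at most $T^2q\,e^{-J/(3q)}<1$.

*The code.* Choose $M_0,M_1\in\mathbb F_2^{r\times J}$, and let $M$ be the matrix obtained by stacking them. We require two properties.

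- Every nontrivial linear combination of the rows of $M$ has Hamming weight at least $J/4$.
- Every nonzero vector in $\ker M_0$ has weight at least $J/400$.

For random matrices the two failure probabilities are at most $2^{J/16}e^{-J/8}$ and $(400e)^{J/400}2^{-J/32}$. Both tend to zero as $J$ grows, so such matrices exist.

The *secret* of a codeword $\omega\in\ker M_0$ is $\sigma=M_1\omega$. Since $r\ge H\log_2(Tq)$, a secret contains disjoint substrings $\sigma[1],\dots,\sigma[H]$, each as long as a node. Secrets $\sigma_1,\dots,\sigma_H$ define a *path* by
$$v_1=0,\qquad v_l=\sigma_1[l]\oplus\dots\oplus\sigma_{l-1}[l]. \tag{9}$$

Call a codeword *balanced* if its weight differs from $J/2$ by at most $\kappa J$. For distinct balanced codewords $\omega^*$ and $\omega$,
$$\bigl|\{\alpha:\omega^*(\alpha)=1,\ \omega(\alpha)=0\}\bigr|\ge\tfrac12\bigl(J/400-2\kappa J\bigr)=\kappa J . \tag{10}$$

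*The atoms.* By a volume argument, the unit ball of $\mathbb R^{d-1}$ contains $T$ points at pairwise distances at least $T^{-1/(d-1)}=3\sqrt\delta$. Lifting them to the sphere gives unit vectors $w_1,\dots,w_T\in\mathbb R^d$ with the same separation.

Each block $b$ has a private table $\xi_b\in\{0,1\}^T$, which defines
$$\phi_b(y)=\max\Bigl\{\|y\|,\ \max_{a\in[T]}\bigl(1+\delta\xi_b(a)\bigr)\langle w_a,y\rangle\Bigr\}.$$
Its atom is the 1-Lipschitz function $\phi_b/2$.

Unit vectors in the cone $\mathcal C_a=\{y:(1+\delta)\langle w_a,y\rangle\ge\|y\|\}$ lie within $\sqrt{2\delta}$ of $w_a$. Hence these cones meet only at the origin, and $\phi_b(w_a)=1+\delta\xi_b(a)$.

The *word* stored at node $v$ of layer $l$ consists of the entries $\xi_b(a(v))$ of its $J$ blocks.

*The objectives.* The variable is $u=(s,(y_b,t_b)_b)$, where $s,t_b\in\mathbb R$ and $y_b\in\mathbb R^d$. Let $\omega=(\omega_1,\dots,\omega_H)$ be a sequence of balanced codewords, and let $(v_l)$ be the path defined by its secrets. Define the point $u(\omega)$ by $s=1$ and
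$$(y_b,t_b)=\bigl(w_{a(v_l)},\ 1+\delta\omega_l(\alpha)\bigr)\qquad\text{if }b\text{ is the }\alpha\text{-th block of }v_l\text{ in layer }l,$$
with $(y_b,t_b)=0$ for all other blocks.

Let $h$ be the indicator of the convex hull of the origin and all points $u(\omega)$. This polytope does not depend on the tables. Take $x^0=0$ and one objective for each block:
$$F_b(u)=\tfrac12\bigl(\phi_b(y_b)-t_b-\nu s\bigr)+h(u).$$
Assumption 1 holds with $V=1$. Since $m=HJq$ and $q=\mathcal O(1/\epsilon)$, part (i) of Theorem 2 holds.

*The distribution.* Define a law $\mathsf P$ as follows. Draw independent uniform secrets $\sigma_1,\dots,\sigma_H$, and form the path (9). Then draw all tables uniformly, subject to
$$M\omega_l^*=(0,\sigma_l),\qquad l\in[H], \tag{11}$$
where $\omega_l^*$ is the word stored at $v_l$ in layer $l$.

Each $\omega_l^*$ is uniform on $\ker M_0$. By the first property of the code, its bits are unbiased and pairwise independent. Chebyshev's inequality shows that all $H$ words are balanced with probability at least $1-H/(4\kappa^2J)\ge11/12$.

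### 6.2. Common descent reveals the path

**Lemma 5.** *Suppose that the words $\omega_l^*$ are balanced. Then the merit of $x^0$ is at least $\nu/2$. Every $u\ne0$ with $F(u)\le0$ determines $v_H$, by a rule that does not depend on the tables.*

*Proof.* All objectives equal $-\nu/2$ at $u(\omega^*)$, which proves the first claim.

Let $u\ne0$ and $F(u)\le0$. Then $s>0$. By homogeneity we may assume that $s=1$, so $u=\sum_\omega\pi(\omega)u(\omega)$ for a probability vector $\pi$.

Let $B_l$ be the set of blocks of $v_l$ in layer $l$ at which $\omega_l^*$ has a one. Define the linear function
$$S_l(u)=\sum_{b\in B_l}\bigl((1+\delta)\langle w_{a(v_l)},y_b\rangle-t_b\bigr).$$
Each summand is at most $\phi_b(y_b)-t_b\le\nu$. Hence $\sum_lS_l(u)\le HJ\nu$.

We evaluate $S_l$ at a point $u(\omega)$. If the path of $\omega$ visits $v_l$ in layer $l$, the value is $\delta$ times the number of positions where $\omega_l^*$ is one and $\omega_l$ is zero. If it visits another node, (8) shows that the value is at least $-8J/q$.

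For $\omega=\omega^*$ all these values vanish. For $\omega\ne\omega^*$, take the first $l$ with $\omega_l\ne\omega_l^*$. By (9), the two paths agree in that layer. Thus (10) gives
$$\sum_lS_l(u(\omega))\ge\kappa\delta J-8HJ/q\ge\kappa\delta J/2 .$$
It follows that $(1-\pi(\omega^*))\kappa\delta/2\le H\nu$, that is, $\pi(\omega^*)\ge3/4$.

Consequently $t_b\ge3s/4$ on the blocks of $v_H$, and $t_b\le s/2$ on the other blocks of layer $H$. By (8), this identifies $v_H$. ∎

### 6.3. The path cannot be found in $k$ rounds

**Lemma 6.** *Under $\mathsf P$, a deterministic $Q$-bit protocol with $k$ rounds outputs $v_H$ with probability at most $1/4$.*

*Proof.* Let $\mathsf U$ be the law under which all table entries are independent and uniform. A *partial transcript* $\Pi$ consists of some complete rounds and possibly some messages of the next round.

The tables that produce $\Pi$ form a product set. Hence they remain independent under $\mathsf U(\cdot\mid\Pi)$. The *bias* of an entry is the conditional expectation of $(-1)^{\xi_b(a)}$ under this law. The *load* of a node in a given layer is the sum of the squared biases of the $J$ entries of its word.

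Let $\iota_l$ be the first round after which the load of $v_l$ in layer $l$ exceeds $J/16$. Put $\iota_l=\infty$ if there is no such round.

*Step 1: a small load hides the secret.* Conditionally on the nodes and the secrets, the probability of $\Pi$ is
$$\mathsf U(\Pi)\prod_{l=1}^H\lambda_l,\qquad \lambda_l=2^{2r}\,\mathsf U\bigl(M\omega_l^*=(0,\sigma_l)\mid\Pi\bigr). \tag{12}$$
The bits of $\omega_l^*$ belong to different tables, so they are conditionally independent. Let $\beta_\alpha$ be their biases. Fourier inversion gives
$$\lambda_l=\sum_{z\in\mathbb F_2^{2r}}(-1)^{\langle z,(0,\sigma_l)\rangle}\prod_{\alpha\in\operatorname{supp}(M^\top z)}\beta_\alpha .$$
For $z\ne0$ the product has at least $J/4$ factors. If $\sum_\alpha\beta_\alpha^2\le J/16$, the inequality of arithmetic and geometric means bounds its modulus by $2^{-J/4}$. There are $2^{J/16}$ terms. Therefore
$$|\lambda_l-1|\le\eta:=2^{-J/8}\qquad\text{whenever the load of }v_l\text{ is at most }J/16 . \tag{13}$$

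*Step 2: an independent node is rarely found.* Fix $l\ge2$. Define $\mathsf P_l$ like $\mathsf P$, except that $v_l,\dots,v_H$ are independent and uniform, and independent of the secrets. Define $\mathsf Q_l$ like $\mathsf P_l$, but without condition (11) in layer $l$.

Under $\mathsf Q_l$, the node $v_l$ is independent of all tables. The tables of layer $l$ are uniform and independent of the other tables. By the product structure, their conditional laws given a transcript are the same as under $\mathsf U$. Their biases are therefore martingales under $\mathsf Q_l$.

Let $b$ be a block of layer $l$. Once the other tables are fixed, the full transcript takes at most $2^{kQ}$ values. Its mutual information with $\xi_b$ is thus at most $kQ$ bits. By subadditivity of entropy and Pinsker's inequality, the expected sum of the final squared biases in $\xi_b$ is at most $2kQ$.

The layer has $Jq$ blocks and $Tq$ nodes. So the expected final load of $v_l$ is at most $2JkQ/T$. The load is a submartingale, and Doob's inequality gives
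$$\mathsf Q_l(\iota_l\le k)\le32kQ/T\le1/32 .$$
Formula (12) also holds under $\mathsf P_l$, and it holds under $\mathsf Q_l$ with $\lambda_l$ replaced by one. By (13), $\mathsf P_l(\iota_l>k)\ge(1-\eta)\mathsf Q_l(\iota_l>k)$. Hence
$$\mathsf P_l(\iota_l\le k)\le p:=1/32+\eta . \tag{14}$$
Under $\mathsf Q_H$, the output equals $v_H$ with probability $1/(Tq)$. Using (13) once more on the event $\iota_H>k$, we obtain
$$\mathsf P_H(\text{output}=v_H)\le p+2/(Tq). \tag{15}$$

*Step 3: one hidden secret makes the later nodes independent.* Fix a partial transcript $\Pi$ and a path $v$. Suppose that, for some $j<l$, the node $v_j$ has load at most $J/16$ at $\Pi$. We claim that
$$\mathsf P(\Pi,v)\le2\,\mathsf P_l(\Pi,v). \tag{16}$$
By (13), the factor $\lambda_j$ in (12) lies in $[1-\eta,1+\eta]$. The remaining factors depend only on the nodes and on the secrets other than $\sigma_j$.

These variables have the same joint law under $\mathsf P$ and $\mathsf P_l$. Indeed, under $\mathsf P$ the substrings $\sigma_j[l],\dots,\sigma_j[H]$ make $v_l,\dots,v_H$ independent and uniform, given the earlier nodes and the other secrets. This proves (16), because $(1+\eta)/(1-\eta)\le2$.

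*Step 4: counting layers.* Call layer $l$ *early* if $\iota_l\le k$ and $\iota_l\le\iota_j$ for some $j<l$.

The event that $l$ is early and $\iota_l=i$ is determined by the path and a partial transcript. This transcript consists of the first $i-1$ rounds and the round-$i$ messages of layer $l$. On the event, some $v_j$ with $j<l$ has load at most $J/16$ at this partial transcript. Summing (16) over all these cases and using (14) gives
$$\mathsf P(l\text{ is early})\le2p .$$

Suppose that $\iota_1,\dots,\iota_{2k}\le k$. Along the layers that are not early, the times $\iota_l$ increase strictly. So at least $k$ of the first $2k$ layers are early. By Markov's inequality, this has probability at most $4p$.

In the remaining case, some $j<H$ has $\iota_j>k$. By (16) with $l=H$ and by (15), this case occurs together with a correct output with probability at most $2p+4/(Tq)$.

The total success probability is at most $6p+4/(Tq)\le1/4$. ∎

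*Proof of Theorem 2.* Part (i) was checked in Sect. 6.1. If the words $\omega_l^*$ are balanced, Lemma 5 shows that every $\epsilon$-solution is nonzero and determines $v_H$. By Lemma 6, a deterministic protocol therefore succeeds under $\mathsf P$ with probability at most $1/4+1/12=1/3$. Averaging over the randomness of a protocol proves (ii).

For (iii), we show that one table entry answers a proximal query $(y,\gamma)$. Choose $a$ with $y\in\mathcal C_a$, or any $a$ if there is none. Set
$$\phi_b^a(\cdot)=\max\bigl\{\|\cdot\|,\ (1+\delta\xi_b(a))\langle w_a,\cdot\rangle\bigr\}\le\phi_b(\cdot).$$
Equality holds on $\mathcal C_a$ and on the ray through $y$.

Let $z$ be the proximal point of $\phi_b^a/2$ at $y$. If $z\notin\mathcal C_a$, then $\phi_b^a$ equals the norm near $z$. In that case $z$ is the proximal point of $\|\cdot\|/2$, which lies on the ray through $y$. Thus $\phi_b(z)=\phi_b^a(z)$ in either case, and $z$ is also the proximal point of $\phi_b/2$.

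The whole answer is therefore determined by $\xi_b(a)$, and $a$ depends only on the query. The functions $f_i$ are public. Hence a method with $Q$-query rounds is a $Q$-bit protocol on this family, and (iii) follows from (ii). ∎

**Remark 2.** The same bound holds for finding an $\epsilon$-minimizer of the single subproblem (P) at $x=0$. Take $\beta$ so large that the quadratic term is at most $\nu/4$ on the polytope. When the words are balanced, every $\epsilon$-minimizer then satisfies $F(u)<0$, and Lemma 5 applies.

**Remark 3.** Theorem 2 is uniform in $d$. For $Q=2^k$ and $d=2k+1$ it gives $\epsilon\ge c/(4k)$, while $m$ and $n$ remain polynomial in $k$. So, without a bound on $d$, no protocol improves on the order $V/k$, even if each message may have length polynomial in $n$.

### 6.4. The threshold for acceleration

Fix $d$, $L$, $R>0$ and $V>0$. Let $e_k$ be the best accuracy, in the sense of Definition 1, that a deterministic method can guarantee with $k$ gradient evaluations and $k$ one-query rounds. The guarantee must hold for all $m,n,N$ and all instances satisfying Assumption 1.

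**Corollary 2.** *Let $d\ge2$, and let $k$ exceed a constant depending only on $d$. Then*
$$c'\Bigl(\frac{LR^2}{k^2}+\frac V{k^{(d+1)/(d-1)}}\Bigr)\le e_k\le C\Bigl(\frac{LR^2}{k^2}+V\Bigl(\frac{\log^3k}k\Bigr)^{(d+1)/(d-1)}\Bigr),$$
*where $c'>0$ is absolute and $C$ depends only on $d$. In particular:*

- *for $d\le2$, $e_k=\mathcal O(k^{-2})$;*
- *for $d=3$, $e_k=\mathcal O(k^{-2}\log^6k)$;*
- *for $d\ge4$, $e_k=\Omega(k^{-5/3})$.*

*Proof.* For the upper bound, apply Theorem 1 with $\epsilon$ equal to the right-hand side. Then $\mathcal L=\mathcal O(\log k)$, and both oracle counts are at most $k$ when $C$ and $k$ are large. The case $d=1$ is contained in the case $d=2$.

The second term of the lower bound is Theorem 2 with $Q=1$, after scaling the objectives by $V$ and the variable to radius $R$. The first term is the classical lower bound for minimizing one $L$-smooth convex function over a high-dimensional Euclidean ball of radius $R$ (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). The larger of the two terms is at least half their sum. ∎

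## 7. Conclusion

For convex problems on a known bounded domain with atoms of fixed dimension $d$, we have determined the worst-case number of rounds of individual proximal evaluations up to logarithmic factors. The bound is attained together with the optimal number of gradient evaluations. No broadcast protocol with comparable message lengths improves its exponent. Nesterov acceleration at one round per iteration is possible uniformly in the problem size, up to logarithms, exactly when $d\le3$.

Two questions remain. The hard instances have polynomially many objectives, and we have not determined the complexity for a prescribed smaller number. Also, our constants grow quickly with $d$, and the convex programs solved between oracle calls may be large. It is open whether the same rates can be reached with inexpensive iterations.
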